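# The Size of Box Abstractions for Traffic Networks with a Blocking Off-Ramp

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many boxes a finite state abstraction needs to certify that the queue at a traffic bottleneck falls below a threshold infinitely often. Our networks have $n$ links, one phase per intersection, and one entrance, which uncertain traffic on an off-ramp can block. The bottleneck is loaded to a fraction $\rho<1$ of its capacity. For a fixed network of two-way streets with generic turn ratios, the componentwise monotone abstraction of Coogan, Aydin Gol, Arcak, and Belta needs $\Theta((1-\rho)^{-n})$ boxes as $\rho\to1$. No box partition then beats a uniform grid by more than a constant factor. Exact reachable sets and overlapping boxes lower the exponent only to $n-1$. For an explicit road with $n\ge12$, at every load, the logarithm of the smallest partition size is within an absolute constant factor of $\log n+n\rho\log\frac1{\rho(1-\rho)}$. Polynomial-size box partitions of this road therefore certify only loads $O(1/n)$. An exponential lower bound persists for every controller when the road's bottleneck is signalized.

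## I. Introduction

The cost of abstraction-based traffic control depends on the number of abstract states and on the work spent on each. Coogan, Aydin Gol, Arcak, and Belta [1] use componentwise monotonicity (CM) to bound the image of a box in time linear in the number of links. They point out that a nongridded partition can be much smaller than a grid, handle a ten-link network with 408 boxes, and leave the systematic choice of a small partition to future work.

In this paper, we show how much any such choice can achieve. We consider networks with one bottleneck and one entrance that an off-ramp can block. Except in Section VI-D, each intersection has a single phase, so the abstraction only has to verify the specification. Our first result bounds the number of boxes near capacity from below in terms of a controllability rank. For two-way street networks with generic turn ratios, it shows that a uniform grid is optimal up to a factor depending only on the network. Our second result gives the logarithm of the optimal partition size for an explicit road, up to an absolute constant factor, uniformly in length and load. The size is exponential in the length at every fixed positive load, although linearly many polytopes suffice.

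Both results come from vehicle conservation. By blocking and releasing traffic, the off-ramp can arrange the same number of vehicles in many ways. A box containing two arrangements also contains their elementwise maximum, which has more vehicles. An abstraction with too few boxes thus creates vehicles as fast as the spare capacity removes them.

Work since [1] has extended the reach computation to mixed monotone systems [2], exploited composition and sparsity [3], [4], and optimized grid shapes [5]. The benchmark [6] nevertheless reports a practical limit of about ten dimensions. Completeness results [7], [8] show that sufficiently fine partitions succeed, up to a margin. The closest lower bound we know is that of Delimpaltadakis and Gleizer [9], who bound the number of cells needed to reproduce the trajectories of an autonomous system with a given average accuracy. Certifying one formula does not require such accuracy, as the polytopes in Section VII show. Invariance entropy [10] measures the information needed to select inputs, and so gives no bound when there is one input. To our knowledge, no tight bounds were previously known for the partitions in [1].

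Sections II and III introduce abstractions and the traffic model, and Section IV states the problem. Section V treats general networks near capacity, and Section VI treats the road at all loads. Section VII evaluates the bounds on examples, and Section VIII concludes.

## II. Preliminaries

A *box* is a product of intervals, each open or closed at either end. Its *upper corner* is the vector of right endpoints. Vector inequalities hold elementwise, $|\cdot|$ is the Euclidean norm of a vector, and logarithms are natural. Consider a system $x^+=F(x,d)$ whose state and disturbance range over closed boxes $\mathcal X$ and $\mathcal D$.

**Definition 1.** An *abstraction* consists of finitely many *cells* $\mathcal I_q$, $q\in\mathcal Q$, with union $\mathcal X$, and a relation $\to$ on $\mathcal Q$ such that
$$F(\mathcal I_q,\mathcal D)\subseteq\bigcup_{q':\,q\to q'}\mathcal I_{q'}\qquad\text{for all }q.\tag{1}$$
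We distinguish three nested classes.

- In a *cover abstraction*, the cells are boxes. They may overlap or coincide.
- In a *partition abstraction*, the cells are pairwise disjoint boxes.
- A *CM abstraction* is a partition abstraction in which $q\to q'$ exactly when $\mathcal I_{q'}$ meets $\overline{\mathrm{Post}}(\mathcal I_q)$, the smallest box containing $F(\mathrm{cl}\,\mathcal I_q,\mathcal D)$.

The first two classes allow exact reachable sets. For the networks below, the third is the abstraction of [1, Definition 4], by [1, Corollary 1 and Remark 2].

## III. Network Traffic Model

We use the model of [1], a form of the cell transmission model [11], with every link always actuated. Link $l$ holds $x_l\in[0,x_l^{\rm cap}]$ vehicles and has saturation flow $c_l$. Its outflow and update are
$$f_l=\min\Big\{x_l,\ c_l,\ \min_{k:\,\beta_{lk}>0}\frac{\alpha_{lk}}{\beta_{lk}}(x_k^{\rm cap}-x_k)\Big\},$$
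$$x_l^+=\min\Big\{x_l^{\rm cap},\ x_l-f_l+\sum_j\beta_{jl}f_j+d_l\Big\}.$$
The turn ratios satisfy $\sum_k\beta_{lk}\le1$, and the supply ratios $\alpha_{lk}$ of the links entering $k$ sum to one. We impose the time step condition of [1, Assumption 2]:
$$c_k+\frac{\beta_{lk}}{\alpha_{lk}}c_l\le x_k^{\rm cap}\qquad\text{whenever }\beta_{lk}>0.\tag{2}$$

Our networks consist of an entry link $0$, an off-ramp $r$, and a *core* $\mathcal M$ of $m$ links, so $n=m+2$. Link $0$ sends half its outflow to $r$ and half to link $1\in\mathcal M$. No other link meets this intersection, and $r$ leaves the network. With $c=c_1$, we set $x_0^{\rm cap}=c_0=x_r^{\rm cap}=2c$ and $c_r=c$. Writing $y=x_0/2\in[0,c]$, the flow into each of links $1$ and $r$ is
$$g_0=\min\{y,\ 2c-x_r,\ x_1^{\rm cap}-x_1\}.$$

The core contains a *bottleneck* $b\ne1$, which leaves the network and has $c_b=1$. Every core link lies on a route from $1$ to $b$ with positive turn ratios. Let $P$ be the matrix $P_{kl}=\beta_{lk}$ indexed by $\mathcal M\setminus\{b\}$. Its spectral radius is below one because every link leads to $b$. Let $\pi_l>0$ be the fraction of vehicles on $l$ that reach $b$, so that $\pi_b=1$ and $\pi_l=\sum_k\beta_{lk}\pi_k$ for $l\neq b$. The steady flows that exactly saturate $b$ are
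$$x^*=(I-P)^{-1}\mathbf e_1/\pi_1,$$
where $\mathbf e_1$ is the unit vector of link $1$. In particular, $x_1^*=1/\pi_1$.

Fix a queue threshold $C\ge1$ and put $x_b^*=C$. We assume throughout that $b$ is the only bottleneck.

**Assumption 1.** For $l\in\mathcal M\setminus\{b\}$, we have $x_l^*<c_l$, and $\beta_{lk}x_l^*<\alpha_{lk}(x_k^{\rm cap}-x_k^*)$ whenever $\beta_{lk}>0$.

For a *load* $\rho\in(0,1)$, the disturbance set is given by $d_0\in[0,2\rho/\pi_1]$, $d_r\in[0,2c]$, and $d_l=0$ on the core. We write $\varepsilon=1-\rho$.

Two facts will be used repeatedly. First, $x_r-f_r+g_0\le c$, so
$$\text{a suitable }d_r\text{ gives }x_r^+\text{ any prescribed value in }[c,2c].\tag{3}$$
Second, let $W(x)=\pi_1y+\sum_{l\in\mathcal M}\pi_lx_l$ count the vehicles bound for $b$. The internal flows cancel, so
$$W(x^+)\le W(x)-\varepsilon\qquad\text{whenever }x_b\ge1.\tag{4}$$
Equality holds if $d_0$ is maximal and link $0$ does not overflow.

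**Definition 2.** *The road* has the path $1,2,\dots,m$ as its core, with $b=m$ and unit turn and supply ratios along the path. All capacities equal $8$, $c_l=4$ for $1\le l<m$, and $C=5$.

The road satisfies (2) and Assumption 1. Its dynamics are
$$y^+=\min\{4,\ y-g_0+d_0/2\},\qquad x_l^+=x_l-g_l+g_{l-1},\tag{5}$$
where $g_l=\min\{x_l,4,8-x_{l+1}\}$ for $1\le l<m$ and $g_m=\min\{x_m,1\}$. By [1, Theorem 1], these updates are nondecreasing in $(y,x_1,\dots,x_m)$. In addition, $y^+$ is nondecreasing and $x_1^+$ is nonincreasing in $x_r$.

## IV. Problem Formulation and Approach

We consider the linear temporal logic formulae
$$\psi=\square\lozenge(x_b\le C),\qquad \varphi=\lozenge\square(x_b\le C).$$
The first asks that the queue be at most $C$ infinitely often. The second, which has the form used in the case study of [1], asks this from some time on. By (4), every trajectory satisfies $\psi$.

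Call a cell *congested* if it contains a state with $x_b>C$. An abstraction *certifies* $\psi$ if every infinite path visits uncongested cells infinitely often. Equivalently, it has no cycle of congested cells. It certifies $\varphi$ if every infinite path visits congested cells only finitely often. As in [1], all initial conditions are allowed.

**Abstraction Size Problem.** *Find the least numbers of cells $N_{\rm cov}$, $N_{\rm part}$, and $N_{\rm CM}$ in a cover, partition, and CM abstraction that certifies a given formula.*

We have $N_{\rm cov}\le N_{\rm part}\le N_{\rm CM}$, and each is at least as large for $\varphi$ as for $\psi$.

Our lower bounds quantify a familiar source of spurious paths [12]. By (1), a trajectory starting in $\mathcal I_q$ is followed by a path starting at $q$. At any time, we may replace the state by another point of the current cell and continue. We will use such replacements to restore the vehicles lost in (4), which produces an infinite path of congested cells.

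## V. Networks Near Capacity

In this section the network is fixed and $\varepsilon\to0$. Constants may depend on the network, but not on $\varepsilon$ or on the abstraction.

**Lemma 1.** $N_{\rm CM}(\psi)=O(\varepsilon^{-n})$ and $N_{\rm part}(\psi)=O(\varepsilon^{-(n-1)})$.

*Proof.* Take a uniform grid of mesh $h$, with an extra cut at $x_b=C$. Let $x$ lie in a congested cell $\mathcal I_q$, and let $\bar d$ be the upper corner of $\mathcal D$. Since $F$ is Lipschitz in $x$ and nondecreasing in $d$, every point of $\overline{\mathrm{Post}}(\mathcal I_q)$ is at most $F(x,\bar d)+O(h)$. By (4), $q\to q'$ implies
$$\sup_{\mathcal I_{q'}}W\le\sup_{\mathcal I_q}W-\varepsilon+O(h).$$
Taking $h$ to be a small multiple of $\varepsilon$ excludes congested cycles. With exact transitions, the same inequality needs only that $W$ vary by $O(h)$ on each cell. Since $W$ does not involve $x_r$, that coordinate can then be left undivided. ∎

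The lower bound depends on how many directions the off-ramp can excite. Define
$$\mathcal K=\mathrm{span}\{\mathbf e_1,P\mathbf e_1,P^2\mathbf e_1,\dots\},\qquad\kappa=\dim\mathcal K\le n-3,$$
and let $V=\mathbb R^2\times\mathcal K$.

**Lemma 2.** Consider the system with state $z=(z_1,z_2,\xi)$ and input $u$ given by
$$z_1^+=u,\qquad z_2^+=z_2-z_1,\qquad \xi^+=P\xi+\mathbf e_1z_1.\tag{6}$$
There are constants $T$ and $K$ such that, for every $z$ and every $z^\circ\in V$, some input sequence of length $T$ takes $z$ to within $\frac12|z-z^\circ|$ of $z^\circ$. All states along the way have norm at most $K(|z|+|z^\circ|)$.

*Proof.* The $z_2$ system and the $\xi$ system on $\mathcal K$ are each controllable from $z_1$. Their spectra are disjoint, so they are jointly controllable. Delaying the input preserves controllability, and hence (6) is controllable on $V$.

Choose $T\ge\dim V$ so that the $T$th power of $P$ has norm at most $\frac12$. Write $z=z_V+(0,0,\xi_\perp)$ with $z_V\in V$ and $\xi_\perp\perp\mathcal K$. Apply inputs, linear in $(z_V,z^\circ)$, that steer $z_V$ to $z^\circ$ in $T$ steps. The final error is at most $\frac12|\xi_\perp|\le\frac12|z-z^\circ|$. Linearity gives the bound on the intermediate states. ∎

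**Theorem 1.** For every network of Section III, as $\varepsilon\to0$,
$$N_{\rm cov}(\psi)=\Omega\big(\varepsilon^{-(\kappa+2)}\big),\qquad N_{\rm CM}(\psi)=\Omega\big(\varepsilon^{-(\kappa+3)}\big).$$

*Proof.* *Step 1: local dynamics.* Write $s=2c-x_r$. Choose a state $\hat x$ with $\hat x_l=x_l^*$ on $\mathcal M\setminus\{b\}$, with $\hat s=x_1^*<\hat y<c$, and with $\hat x_b$ slightly above $C$. Keep $d_0$ maximal. By (2), $x_1^{\rm cap}\ge2c$. Together with Assumption 1, this gives a neighborhood $U\subseteq\mathcal X$ of $\hat x$, independent of $\varepsilon$, on which no link overflows and
$$x_b>C,\qquad g_0=s,\qquad f_l=x_l\quad(l\in\mathcal M\setminus\{b\}).$$
Introduce the coordinates
$$z=\big(s-\rho x_1^*,\ y-\hat y,\ (x_l-\rho x_l^*)_{l\in\mathcal M\setminus\{b\}}\big),\qquad \omega=W(x)-W(\hat x).$$
This affine change of variables is invertible, its linear part is independent of $\varepsilon$, and it maps $\hat x$ to a point of norm $O(\varepsilon)$. On $U$, the dynamics are (6) together with $\omega^+=\omega-\varepsilon$. By (3), the disturbance can realize any sufficiently small $u$.

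*Step 2: a repeatable round.* A *target* is a state with coordinates $(z^\circ,\omega^\circ)\in V\times\mathbb R$ of norm at most a small constant $r_0$. A *lift* increases one coordinate $x_i$, $i\ne r$, by the amount that increases $W$ by $T\varepsilon$. Choose $K_0\ge T/\pi_1$ so that each lift changes $x_i$ and $z$ by at most $K_0\varepsilon$.

Fix a target, and call a state *on target* if $\omega=\omega^\circ$ and $|z-z^\circ|\le K_0\varepsilon$. After any lift of such a state, Lemma 2 returns it to an on-target state in $T$ steps. For small $r_0$ and $\varepsilon$, the entire round stays in $U$.

*Step 3: cover abstractions.* Measure distances in the maximum norm on the coordinates other than $x_r$. Suppose some target is farther than $K_1\varepsilon$ from the upper corner of every cell, where $K_1$ is a sufficiently large constant. Any on-target state $x$ is within $O(\varepsilon)$ of the target. Hence every cell containing $x$ extends more than $K_0\varepsilon$ above $x$ in some coordinate $i\ne r$, and so contains a lift of $x$. The round can then be repeated forever, giving an infinite path of congested cells.

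If $\psi$ is certified, the projected targets are therefore covered by $|\mathcal Q|$ cubes of radius $K_1\varepsilon$. The targets form an ellipsoid of fixed shape and dimension $\kappa+3$. Its projection along $x_r$ has dimension $\kappa+2$. Comparing volumes proves the first bound.

*Step 4: CM abstractions.* Here room in the coordinate $x_r$ also suffices. Let $x\in\mathcal I_q$ be on target and put $\Delta=T\varepsilon/\pi_1$. Suppose $\mathcal I_q$ contains the state $x'$ obtained by increasing $x_r$ by $\Delta$. Let $x''$ be the lift of $x$ that increases $y$ by $\Delta$.

By the local dynamics, $F(x'',d)$ agrees with $F(x',d)$ in the coordinate $y$, and with $F(x,d)$ in all others. Thus $F(x'',d)\in\overline{\mathrm{Post}}(\mathcal I_q)$, and the path can continue from $q$ along the trajectory of $x''$. Step 3 now applies with distances measured in all $n$ coordinates, so the cubes must cover an ellipsoid of dimension $\kappa+3$. ∎

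Call the core a *two-way street network* if its links other than $1$ and $b$ form oppositely directed pairs, called streets, and all turns between different streets at a common intersection are permitted. U-turns must be permitted where only one street meets an intersection, and are optional elsewhere.

**Corollary 1.** For the road, and for a network of Section III whose core is a two-way street network with turn ratios outside a set of measure zero,
$$N_{\rm CM}(\psi)=\Theta(\varepsilon^{-n}),\qquad N_{\rm cov}(\psi),\ N_{\rm part}(\psi)=\Theta(\varepsilon^{-(n-1)}).$$

*Proof.* By Lemma 1 and Theorem 1, it suffices to show $\kappa=n-3$. For the road, $P$ is a shift and this is immediate.

For street networks, we use Lin's structural controllability theorem [13] in the following form. Let the entries of $P$ be fixed zeros or independent parameters. Suppose every index is accessible from $1$, and each $k\ne1$ can be assigned a distinct $l$ for which $P_{kl}$ is a parameter. Then $(P,\mathbf e_1)$ is controllable for almost all parameter values.

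Accessibility is part of our model. At each intersection, order the streets cyclically, and assign to the outgoing link of each street the incoming link of the preceding street. These turns are permitted, and the assignment is injective. ∎

## VI. The Road at All Loads

Theorem 1 gives no information at a fixed load. We now obtain bounds for the road that are uniform in $n$ and $\rho$. Throughout this section $m\ge10$, and all implied constants are absolute.

### A. Reduction to a Covering Problem

We first describe a jam that persists while the upstream part of the road flows freely. Following Newell [14], we use the cumulative counts $Z_l=x_l+\dots+x_m$, with $Z_{m+1}=0$.

**Definition 3.** A state is *jammed* if, for $1\le l\le m$,
$$Z_l\ge m-l+7,\qquad\text{and}\qquad x_l>4\ \Rightarrow\ Z_{l+1}=7(m-l).\tag{7}$$

A jammed state has $x_m\ge7$, so every cell containing it is congested.

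**Lemma 3.** Let $x$ be jammed.

1. If $Z_1\ge m+7$, then $x^+$ is jammed.
2. If $Z_1\le7(m-k-1)$, then $x_l\le4$ for $1\le l\le k+1$, and hence $g_l=x_l$ for $1\le l\le k$. Raising $x_1,\dots,x_k$ to any values at most $4$ leaves the state jammed.

*Proof.* Since $g_m=1$, we have $Z_l^+=Z_l+g_{l-1}-1$. Under the first hypothesis, $Z_1^+\ge m+6$. For $l\ge2$,
$$Z_l^+=\min\{Z_{l-1},\ Z_l+4,\ Z_{l+1}+8\}-1\ge m-l+7.$$
The implication in (7) is trivial for $l=m$, so suppose $l<m$ and $x_l^+>4$. If $g_l=\min\{x_l,4\}$, then $x_l^+\le\max\{x_l-4,0\}+\min\{4,8-x_l\}=4$. Therefore $g_l=8-x_{l+1}<4$. Then $x_{l+1}>4$, and $Z_{l+1}^+=Z_{l+2}+7=7(m-l)$.

For the second claim, $x_l>4$ with $l\le k+1$ would give $Z_1>Z_{l+1}\ge7(m-k-1)$. Raising the first $k$ coordinates decreases no $Z_l$ and changes no $Z_{l+1}$ with $x_l>4$. ∎

Fix $y_0\in[0,4]$ and a positive integer $k\le m/2$. A *schedule* is a vector $\gamma=(\gamma_0,\dots,\gamma_{k-1})$ with $\gamma_0=0$ such that the recursion
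$$y_{t+1}=\min\{4,\ y_t-\gamma_t+\rho\}$$
gives $0\le\gamma_t\le y_t$ and $y_k=y_0$. A schedule releases at most $4+t$ vehicles in its first $t$ steps, and at most $k\rho<k$ in total. Call a box in $[0,4]^k$ *thin* if all its points have coordinate sum less than $k$.

**Lemma 4.** If a cover abstraction of the road certifies $\psi$, then the schedules can be covered by at most $|\mathcal Q|$ thin boxes. For a partition abstraction, these boxes can be taken pairwise disjoint.

*Proof.* Put $Z^\circ=m+k+7$. Since $k\le m/2$ and $m\ge10$, we have $Z^\circ+4\le7(m-k-1)$. A *start state* is a jammed state with $y=y_0$, $x_r=8$, and $Z_1=Z^\circ$. One is obtained by taking $x_m=7$ and $x_l=(m+k)/(m-1)$ for $1\le l<m$.

Given a start state and a schedule $\gamma$, keep $d_0=2\rho$. Use (3) to set $x_r[t]=8-\gamma_t$ for $t<k$ and $x_r[k]=8$. Induction with Lemma 3 shows that the state stays jammed, that $g_0[t]=\gamma_t$, and that
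$$Z^\circ-t\le Z_1[t]\le Z^\circ+4.$$
The first $k$ links shift their contents forward at each step. At time $k$ they hold $\gamma$ in reverse order, and none of these vehicles has reached link $k+1$. The other coordinates at time $k$ therefore do not depend on $\gamma$.

For $v\in[0,4]^k$, let $E(v)$ be this final state with $v$ in place of $\gamma$. The sets $J_q=E^{-1}(\mathcal I_q)$ are boxes, and they are disjoint if the cells are.

Suppose the conclusion fails. Then for every start state, some schedule $\gamma$ lies in no thin $J_q$. Follow this schedule from any cell containing the start state, arriving at a cell $\mathcal I_q\ni E(\gamma)$. The box $J_q$ contains $\gamma$ and a point with sum at least $k$, so it contains their elementwise maximum. By convexity, it contains some $v\ge\gamma$ with sum exactly $k$.

The state $E(v)\in\mathcal I_q$ is jammed by Lemma 3 and has $Z_1=Z^\circ$, so it is again a start state. Repetition gives an infinite path of congested cells, a contradiction. ∎

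### B. Counting Thin Boxes

At light load, we use sparse platoons, as in the covering of point patterns [15]. For partitions, we adapt the edge counting that relates average sensitivity to decision trees [16]. At heavy load, we compare volumes.

**Lemma 5.** Let $w=\lceil4/\rho\rceil$ and $B=\lfloor m/(4w)\rfloor$. For the road:

- (a) $N_{\rm cov}(\psi)\ge n$.
- (b) $N_{\rm cov}(\psi)\ge2^B$.
- (c) $N_{\rm part}(\psi)\ge(4w)^{B/12}$.
- (d) If $\rho\ge\frac12$ and $k=\lfloor m/2\rfloor$, then $N_{\rm cov}(\psi)\ge(k-2)!\,/\,(2k\varepsilon)^{k-2}$.

*Proof.* (a) A state with $x_1=\dots=x_m=7$ is jammed. By Lemma 3, a trajectory from it is jammed at times $0,\dots,6m-6$. The cells of a path following it must be distinct, since a repetition gives a congested cycle. Hence $|\mathcal Q|\ge6m-5\ge n$.

(b) We may assume $B\ge1$ here and in (c). Take $y_0=4$ and $k=2wB$, and divide time into $B$ blocks with slots $0,\dots,2w-1$. For $a\in\{0,\dots,w\}^B$, let $\gamma(a)$ release $4$ vehicles in slot $a_i$ of block $i$ when $a_i\ne0$, and nothing otherwise. This is a schedule, because $w\rho\ge4$ refills the entry by the end of each block.

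Consider a nonempty thin box, and let $n_i$ count the slots of block $i$ in which its interval contains $4$. Thinness gives $4\sum_in_i<k$, that is,
$$\sum_in_i<wB/2.\tag{8}$$
Of the $w^B$ schedules with all $a_i\ne0$, the box contains at most $\prod_in_i\le(w/2)^B$. Lemma 4 gives the bound.

(c) Use the same schedules, and let $J(a)$ be the unique box from Lemma 4 containing $\gamma(a)$. Draw the $a_i$ independently, with probability $3/4$ for $0$ and $1/(4w)$ for each other value. Write $a^{i\to j}$ for $a$ with entry $i$ replaced by $j$. Call $i$ *pinned* in $a$ if $a_i\ne0$ and $J(a^{i\to0})\ne J(a)$, and let $D(a)$ count the pinned indices.

The expected number of pairs $(i,j)$ with $a_i=0$ and $1\le j\le w$ is $3wB/4$. By (8), fewer than $wB/2$ of them satisfy $J(a^{i\to j})=J(a)$. On average, at least $wB/4$ pairs therefore change the box. The map $(a,i,j)\mapsto(a^{i\to j},i)$ is a bijection from these triples to the pairs consisting of a vector and one of its pinned indices. It multiplies probabilities by $1/(3w)$. Hence $\mathbb E D\ge B/12$.

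If $i$ is pinned in $a$, disjointness gives $\gamma(a^{i\to0})\notin J(a)$. This point differs from $\gamma(a)$ in one slot, so the interval of $J(a)$ in that slot excludes $0$. Every $a'$ with $J(a')=J(a)$ must then have $a_i'=a_i$. Thus $J(a)$ has probability at most $(4w)^{-D(a)}$, and Jensen's inequality yields
$$|\mathcal Q|\ge\mathbb E\frac1{\Pr(J(a))}\ge\mathbb E\,(4w)^{D(a)}\ge(4w)^{B/12}.$$

(d) Take $y_0=y_k=2$ and $y_1=2+\rho$, and choose $y_2,\dots,y_{k-1}$ freely in $[2,\frac52]$. Then $\gamma_t=y_t+\rho-y_{t+1}$ is a schedule with sum $k\rho$. The map from the free variables to $(\gamma_1,\dots,\gamma_{k-2})$ is triangular with diagonal entries $-1$, so its image has volume $2^{-(k-2)}$.

If such a schedule lies in a thin box with upper corner $u$, then $u-\gamma\ge0$ and $\sum_t(u_t-\gamma_t)\le k\varepsilon$. The part of the image covered by that box thus lies in a simplex of volume $(k\varepsilon)^{k-2}/(k-2)!$. Lemma 4 completes the proof. ∎

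### C. Constructing a Matching Partition

Define
$$H(n,\rho)=\log n+n\rho\log\frac1{\rho(1-\rho)}.$$
Our partition resolves the sparse traffic upstream of a receding jam and leaves most of the jam undivided. The inequalities describing the traffic are burst constraints in the sense of Cruz [17], relaxed beyond the moving front of the jam.

**Lemma 6.** For the road, $\log N_{\rm CM}(\varphi)=O(H(n,\rho))$.

*Proof.* Lowering the load only removes transitions, and $H(n,1/n)=O(\log n)$. We may therefore assume $\rho\ge1/n$. Set
$$h=\frac1{\lceil4/\varepsilon\rceil},\quad \delta=\frac1{\lceil8/(\rho\varepsilon)\rceil},\quad \theta=\rho+2\delta+h,\quad \sigma=7-\theta,\quad \nu=\frac{1-\theta}\sigma.$$
Then $\theta<1$, $\theta-h\le2\rho$, and $0<\nu<1$.

Divide the range of each of $x_1,\dots,x_m$ into the *fine intervals* $[0,h],(h,2h],\dots$, and divide those of $y$ and $x_r$ likewise with mesh $\delta$. For a state $x$ and $1\le l\le m$, let $v_l$ be the right endpoint of the fine interval of $x_l$. Let $v_0$ be $h$ plus the right endpoint for $y$, so $v_0\le5$. Define
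$$\Gamma_{jk}(x)=\sum_{l=j}^kv_l-\theta(k-j),\qquad0\le j\le k\le m.$$
For $0\le i\le m$ and real $p\ge-1$, let
$$A_i=\{x:\ x_l\le7\text{ for }m-i<l\le m\},$$
$$R_p=\{x\in A_m:\ \Gamma_{jk}(x)\le G_p(k)\text{ for all }j\le k\},$$
where $G_p(k)=5+\sigma\max\{k-p,0\}$. On $A_m$,
$$\Gamma_{jk}\le7+\sigma(k-j)\le5+\sigma(k-j+1),\tag{9}$$
so $R_{-1}=A_m$. For $p\ge m$, every state in $R_p$ has $x_m\le\Gamma_{mm}\le5$.

*Step 1: the partition.* Take the $m$ boxes $A_i\setminus A_{i+1}$. Within $A_m$, first fix the fine intervals of $y$ and $x_r$. Then fix those of $x_1,x_2,\dots$ in order. Stop when all are fixed or the running sum of $v_l-h$ exceeds $S=12+2\rho m$, and let the remaining coordinates range over $[0,7]$. Finally, cut every box at $x_m=5$.

Each $A_i$ is a union of cells, and we claim the same for $R_p$. Let $k_p$ be $\lceil p\rceil$ clipped to $[0,m]$. On $A_m$, the constraints with $k>k_p$ are redundant. For $j>k_p$, this follows from (9). For $j\le k_p$, it follows from $\Gamma_{jk}\le\Gamma_{jk_p}+\sigma(k-k_p)$. Within $A_m$, membership in $R_p$ thus depends only on $v_0,\dots,v_{k_p}$. Moreover, $x\in R_p$ implies
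$$\sum_{l=1}^{k_p}(v_l-h)\le5+\sigma+(\theta-h)k_p\le S.$$
Hence any cell meeting $R_p$ fixes $v_0,\dots,v_{k_p}$ and is contained in $R_p$.

*Step 2: reaching $A_m$.* If $l=m$ or $x_{l+1}\le7$, then $g_l\ge\min\{x_l,1\}$, so
$$x_l^+\le\max\{x_l-1,0\}+\min\{4,8-x_l\}\le7.$$
Thus $F$ maps $A_i$ into $A_{\min\{i+1,m\}}$. These sets are closed boxes and unions of cells, so every path lies in $A_m$ from time $m$ on.

*Step 3: moving the front.* We show that a cell $\mathcal I\subseteq R_p$ has $\overline{\mathrm{Post}}(\mathcal I)\subseteq R_{p+\nu}$. Evaluate $v$, $\Gamma$, and $g_1,\dots,g_m$ at the upper corner of $\mathcal I$, which belongs to $\mathcal I$. Let primes refer to an arbitrary point of $\overline{\mathrm{Post}}(\mathcal I)$.

Let $\hat g$ be the flow into link $1$ at this corner after $x_r$ is moved to its lower endpoint. At the upper endpoint, the flow is at least $\hat g-\delta$. For this step, put $g_0=\hat g+h\le v_0$. The monotonicity of (5), followed by rounding, gives
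$$v_0'\le v_0-g_0+\theta,\qquad v_l'\le v_l-g_l+g_{l-1}\quad(1\le l\le m).\tag{10}$$
Rounding costs at most $\delta$ for $y$ and $h$ for $x_1$, and these terms are included in $\theta$ and $g_0$. It costs nothing for $l\ge2$, where the right side is a positive multiple of $h$.

Set $v_{-1}=\theta$, so that $\Gamma_{-1,k}=\Gamma_{0k}$. For $k\ge1$, summing (10) and using $g_{j-1}\le v_{j-1}$ when $j\ge1$ gives
$$\sum_{l=j}^kv_l'\le\sum_{l=j-1}^kv_l-g_k.$$
There are three cases.

- If $g_k=v_k$, then $\Gamma'_{jk}\le\Gamma_{j-1,k-1}\le G_p(k-1)$.
- If $g_k=c_k\ge1$, then $\Gamma'_{jk}\le\Gamma_{j-1,k}+\theta-1\le G_p(k)-\sigma\nu$.
- If $g_k=8-v_{k+1}$, then $\Gamma'_{jk}\le\Gamma_{j-1,k+1}+2\theta-8\le G_p(k+1)-\sigma(1+\nu)$.

The function $G_p$ is nondecreasing with slope at most $\sigma$, so each bound is at most $G_p(k-\nu)=G_{p+\nu}(k)$. Also $\Gamma'_{00}\le5$. This proves the inclusion. Every path therefore lies in $R_{-1+t\nu}$ at time $m+t$, and $\varphi$ is certified.

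*Step 4: counting.* Let $M=\lfloor S/h\rfloor\le70\rho n/\varepsilon$. For each length below $m$, at most $\binom{M+m}{m}$ sequences of nonnegative integers have sum at most $M$. Each has $7/h$ extensions in Step 1, so
$$|\mathcal Q|\le2m+2\cdot\frac{32}{\delta^2}\cdot\frac{7m}h\binom{M+m}m.$$
The factors other than the binomial coefficient have logarithm $O(\log n+\log(1/\varepsilon))=O(H)$, since $n\rho\ge1$. For $\rho\le\frac12$, the logarithm of the binomial coefficient is at most $M\log(e(1+m/M))=O(n\rho\log(1/\rho))$. For $\rho\ge\frac12$, it is at most $m\log(e(1+M/m))=O(n\log(1/\varepsilon))$. Both are $O(H)$. ∎

**Theorem 2.** There is an absolute constant $K$ such that, for the road with $n\ge12$ links and every $\rho\in(0,1)$,
$$H(n,\rho)/K\le\log N_{\rm part}(\psi)\le\log N_{\rm CM}(\varphi)\le KH(n,\rho),$$
and $N_{\rm cov}(\psi)\ge(1-\rho)^{-n/K}$.

*Proof.* Lemma 6 is the upper bound. Write $L_{\rm cov}=\log N_{\rm cov}(\psi)$ and $L_{\rm part}=\log N_{\rm part}(\psi)$. Both are at least $\log n>2$ by Lemma 5(a). We first show
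$$n\rho=O(L_{\rm cov}),\qquad n\rho\log(16/\rho)=O(L_{\rm part}).\tag{11}$$
If $m\rho<40$, both left sides are $O(\log n)$. Otherwise $w\le5/\rho$ gives $B\ge m\rho/40$, and Lemma 5(b),(c) apply.

It remains to show $n\log(1/\varepsilon)=O(L_{\rm cov})$. For $\varepsilon\ge1/30$, this follows from (11) and $\log(1/\varepsilon)\le30\rho$. For $\varepsilon<1/30$, let $k=\lfloor m/2\rfloor$. Lemma 5(d) and $k^{k-2}/(k-2)!\le e^k$ give
$$N_{\rm cov}(\psi)\ge e^{-2}(2e\varepsilon)^{-(k-2)}\ge e^{-2}\varepsilon^{-n/10},$$
because $2e\varepsilon\le\sqrt\varepsilon$ and $k-2\ge n/5$. ∎

**Corollary 2.** Fix $a>0$. A partition abstraction of the road with at most $n^a$ cells can certify $\psi$ only if $\rho\le2Ka/n$, provided $n$ is sufficiently large.

*Proof.* Theorem 2 gives $H\le Ka\log n$. Since $\rho(1-\rho)\le\frac14$, it follows that $n\rho\le Ka\log n$. Thus $\log(1/\rho)\ge\frac12\log n$ for large $n$. Substituting into $H$ gives the claim. ∎

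### D. Adding a Signal

Now place a signal at the end of the bottleneck, with a red phase that sets $g_m=0$. The specification $\psi\wedge\square\lozenge(\text{red})$ includes a fairness requirement like that in the case study of [1]. By (4), it is met by holding green until $x_m\le5$ and then showing red once. An abstraction now has one transition relation satisfying (1) for each phase.

**Corollary 3.** If some control strategy, with any amount of memory, enforces $\psi$ from every state of a cover abstraction of the signalized road, then $|\mathcal Q|\ge(1-\rho)^{-n/K}$.

*Proof.* Finite Büchi games have memoryless winning strategies [18], so some choice of one phase per cell enforces $\psi$. Keep only the transitions of the chosen phases.

Write $\tilde x\preceq x$ if $\tilde y\le y$, $\tilde x_l\le x_l$ for $1\le l\le m$, and $\max\{\tilde x_r,4\}=\max\{x_r,4\}$. Enlarge each cell to
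$$\tilde{\mathcal I}_q=\{\tilde x\in\mathcal X:\ \tilde x\preceq x\text{ for some }x\in\mathcal I_q\}.$$
This is a box, and it is congested exactly when $\mathcal I_q$ is.

The updates (5) are monotone in $(y,x_1,\dots,x_m)$ and depend on $x_r$ only through $\max\{x_r,4\}$. A red phase can only increase $x_m^+$. Together with (3), this shows that if $\tilde x\preceq x$, then every green successor of $\tilde x$ is $\preceq$ some successor of $x$ under either phase. The enlarged cells therefore form a cover abstraction of the unsignalized road that certifies $\psi$, and Theorem 2 applies. ∎

## VII. Case Study

We compare the lower bound for the road with two small abstractions. They show that the bound needs both the shape of the cells and the blocking at the off-ramp.

First, allow polytopes as cells. Take $\{x_m\le5\}$ and the slabs $\{x_m>5,\ i\varepsilon\le W<(i+1)\varepsilon\}$. By (4), exact transitions lead from each slab to a lower slab or to the uncongested cell. Since $W\le8m+4$, at most $8n/\varepsilon$ cells certify $\psi$.

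Second, keep boxes but leave the off-ramp unmodeled, as is done for the exits in the case study of [1]. The road is then monotone, so a single trajectory bounds all others, a fact also exploited in [19]. The trajectory $x[t]$ from the full state under maximal demand is nonincreasing. By (4), it reaches $x_m\le5$ at a time $T\le(8m+4)/\varepsilon$. Each box $[0,x[t]]$ maps into the next, and $[0,x[T]]$ is invariant. Consecutive boxes differ by at most $m+1$ disjoint boxes. Hence a CM abstraction with at most $8n^2/\varepsilon$ cells certifies $\varphi$.

The table evaluates these two bounds and Lemma 5(d) for the formula $\psi$.

| $m$ | $\rho$ | Boxes needed, with blocking | Boxes sufficient, no blocking | Polytopes sufficient, with blocking |
|---|---|---|---|---|
| 20 | 0.99 | $>1.5\times10^{10}$ | 387,200 | 17,600 |
| 40 | 0.95 | $>2.4\times10^{10}$ | 282,240 | 6,720 |
| 100 | 0.90 | $>1.2\times10^{13}$ | 832,320 | 8,160 |

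## VIII. Conclusions

One blocking off-ramp limits what the choice of a box partition can accomplish. Near capacity, a uniform grid has the optimal order of size for the generic two-way networks considered here. On the road of Definition 2, every fixed load requires exponentially many boxes, and a nongridded partition attains the optimal exponent up to a constant factor.

These bounds count the cells of a transition system in which every path must satisfy the specification. They do not rule out compact symbolic representations of many cells, or abstractions that discard paths using a separate progress argument. The slabs of Section VII suggest adding vehicle counts to the abstract state. Signals upstream of the bottleneck could also smooth the platoons on which our proofs rely, and it remains to determine how few such signals suffice for a small box abstraction to exist.

## References

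[1] S. Coogan, E. Aydin Gol, M. Arcak, and C. Belta, "Traffic network control from temporal logic specifications," *IEEE Trans. Control Netw. Syst.*, vol. 3, pp. 162–172, 2016. arXiv:1408.1437.

[2] S. Coogan and M. Arcak, "Efficient finite abstraction of mixed monotone systems," in *Proc. HSCC*, pp. 58–67, 2015.

[3] E. S. Kim, M. Arcak, and S. A. Seshia, "Compositional controller synthesis for vehicular traffic networks," in *Proc. IEEE CDC*, pp. 6165–6171, 2015.

[4] F. Gruber, E. S. Kim, and M. Arcak, "Sparsity-sensitive finite abstraction," arXiv:1704.03951.

[5] A. Weber, M. Rungger, and G. Reissig, "Optimized state space grids for abstractions," arXiv:1711.01637.

[6] S. Coogan and M. Arcak, "A benchmark problem in transportation networks," arXiv:1803.00367.

[7] J. Liu, "Robust abstractions for control synthesis: Robustness equals realizability for linear-time properties," arXiv:1803.01387.

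[8] A. Saoud, A. Makdesi, M. Maghenem, A. Girard, and M. Arcak, "Complete abstractions of monotone control systems: From model-based to data-driven systems," arXiv:2608.06689.

[9] G. Delimpaltadakis and G. Gleizer, "An information theory of finite abstractions and their fundamental scalability limits," arXiv:2512.03977.

[10] M. S. Tomar, M. Rungger, and M. Zamani, "Invariance feedback entropy of uncertain control systems," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[11] C. F. Daganzo, "The cell transmission model: A dynamic representation of highway traffic consistent with the hydrodynamic theory," *Transp. Res. B*, vol. 28, 1994.

[12] O. Maler and G. Batt, "Approximating continuous systems by timed automata," in *Formal Methods in Systems Biology*, 2008.

[13] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, pp. 201–208, 1974.

[14] G. F. Newell, "A simplified theory of kinematic waves in highway traffic, Part I," *Transp. Res. B*, vol. 27, 1993.

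[15] A. Lapidoth, A. Malär, and L. Wang, "Covering point patterns," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[16] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] R. L. Cruz, "A calculus for network delay, Part I," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[18] E. Grädel, W. Thomas, and T. Wilke, eds., *Automata, Logics, and Infinite Games*. Springer, 2002.

[19] S. Sadraddini and C. Belta, "Safety control of monotone systems with bounded uncertainties," arXiv:1603.07419.
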